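\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[round]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\newcommand\E{\mathbb{E}}
\newcommand\cD{\mathcal{D}}
\newcommand\norm[1]{\|#1\|}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sampling outer products: an elementary analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of the spectral norm bound of
  \citet{Hsu14} for approximating a matrix product by sampled outer
  products. The original proof invokes a matrix Bernstein inequality,
  and through it Lieb's concavity theorem. Ours needs only the spectral
  theorem, the Cauchy--Schwarz inequality and calculus in one variable.
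  It also gives a somewhat smaller failure probability.
\end{abstract}

\section{Introduction}

Consider nonzero real matrices $A$ and $B$ with columns
$a_1,\dotsc,a_n$ and $b_1,\dotsc,b_n$. Their product
$AB^\top=\sum_i a_ib_i^\top$ can be estimated by drawing $m$ of the
summands at random and reweighting them. \citet{DKM06} studied this
estimator in the Frobenius norm. For the spectral norm, \citet{Hsu14}
showed that a suitable sampling distribution achieves error
$\varepsilon\norm{A}\norm{B}$ once
\[
  m \gtrsim
  \frac{(\sr(A)\vee\sr(B))\,\log\bigl(1+(\sr(A)\wedge\sr(B))\bigr)}
  {\varepsilon^2},
\]
where $\sr(M):=\norm{M}_F^2/\norm{M}^2\ge1$ denotes the stable rank.%
\footnote{Here $\vee$ is the maximum, $\wedge$ is the minimum, and
$\norm{\cdot}$ is the spectral or Euclidean norm.}
He reports that Holodnak and Ipsen also obtained essentially this bound.

Hsu's proof estimates three parameters of a summand and passes them to
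the intrinsic-dimension Bernstein inequality of \citet{HKZ12}. That
inequality has since been sharpened by \citet{Minsker17} and
\citet{Tropp15}, and sharpened and simplified by \citet{MR26}. All of
these proofs rest on the concavity theorem of \citet{Lieb73}. The older
method of \citet{AW02} rests on the Golden--Thompson inequality
instead. \citet{MJCFT14} avoid both by using exchangeable pairs, but
their Bernstein inequality involves the ambient dimension and has
larger constants.

This note proves Hsu's theorem without quoting any of these results. We
show that each new sample multiplies the expectation of one scalar
potential by at most a fixed factor. Noncommutativity is handled by a
single application of Cauchy--Schwarz, in Claim~\ref{claim:taylor}.

\section{The sampling distribution and the estimator}

Following \citet{Hsu14}, give column $i$ the probability
\[
  p_i := \frac{\norm{a_i}^2}{2\norm{A}_F^2}
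  + \frac{\norm{b_i}^2}{2\norm{B}_F^2}.
\]
If $p_i=0$, then $a_i$ and $b_i$ both vanish, and we discard that
index. Draw indices $i_1,\dotsc,i_m$ independently from this
distribution, and set
\[
  X_j := \frac{a_{i_j}b_{i_j}^\top}{p_{i_j}},
  \qquad
  \widehat{AB^\top} := \frac1m\sum_{j=1}^m X_j .
\]
Each $X_j$ has mean $AB^\top$.

\section{The result}

\begin{theorem}
  \label{thm:main}
  Let $\alpha:=\sr(A)$ and $\beta:=\sr(B)$. For every $t>0$,
  \[
    \Pr\left\{
      \frac{\bigl\|\widehat{AB^\top}-AB^\top\bigr\|}{\norm{A}\norm{B}}
      > \sqrt{\frac{4(\alpha\vee\beta)\,t}{m}}
      + \frac{(\sqrt{\alpha\beta}+1)\,t}{3m}
    \right\}
    \le \bigl((\alpha\wedge\beta)+1\bigr)\,e^{-t}.
  \]
\end{theorem}

\begin{remark}
  Theorem~1 of \citet{Hsu14} is this statement with $m$ in place of
  $3m$ and with right-hand side $4(\alpha\wedge\beta)\,t/(e^t-t-1)$. It
  follows from ours for every $t>0$, because $\alpha\wedge\beta\ge1$
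  and $e^t-t-1\le te^t$. The gain in the bound is incidental. The
  factor $3$ is already in Hsu's proof, and a tail of order
  $(\alpha\wedge\beta)e^{-t}$ can be obtained from the later Bernstein
  inequalities cited above.
\end{remark}

\begin{remark}
  Several ingredients are borrowed. Claim~\ref{claim:moments} condenses
  Hsu's three estimates. Treating one summand at a time is the approach
  of \citet{AW02}. The function $e^x-x-1$ is used to remove the ambient
  dimension by \citet{HKZ12} and \citet{Minsker17}, and the device of
  adding the intrinsic dimension to its trace is from \citet{MR26}.
\end{remark}

\begin{remark}
  The inequality in Claim~\ref{claim:taylor} is a familiar consequence
  of Golden--Thompson. What we add is a direct proof of it, and the
  observation that for identically distributed summands it suffices for
  the full bound. The comparison of logarithmic and arithmetic means in
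  that proof also underlies the trace inequalities of \citet{MJCFT14}
  and \citet{PMT16}. Bounding a Taylor remainder by solving $h'\le Lh$
  is as in \citet{Bach10}. \citet{Tropp26} also expands the trace
  exponential to second order, but controls the remainder through a
  Laplace transform representation (Stahl's theorem).
\end{remark}

Rescaling $A$ or $B$ changes neither the $p_i$ nor the relative error,
so assume $\norm{A}=\norm{B}=1$. Then $\norm{A}_F^2=\alpha$ and
$\norm{B}_F^2=\beta$. Put
\[
  L:=\sqrt{\alpha\beta}+1,\qquad
  v:=2(\alpha\vee\beta),\qquad
  \kappa:=(\alpha\wedge\beta)+1 .
\]
The \emph{dilation} of a matrix $M$ is the symmetric matrix
\[
  \cD(M):=\begin{bmatrix}0&M\\M^\top&0\end{bmatrix},
  \qquad\text{whose square is}\qquad
  \cD(M)^2=\begin{bmatrix}MM^\top&0\\0&M^\top M\end{bmatrix}.
\]
It has norm $\norm{M}$, and both $\norm{M}$ and $-\norm{M}$ are among
its eigenvalues. The matrices $Z_j:=\cD(X_j-AB^\top)$ are i.i.d.\ with
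mean zero, and the error to be bounded is $\norm{S}/m$, where
$S:=Z_1+\dotsb+Z_m$. Let $V:=\E Z_1^2$, which is block diagonal.

\begin{claim}
  \label{claim:moments}
  We have $\norm{Z_1}\le L$, $\tr V\le v\kappa$ and $V\preceq vI$.
\end{claim}
\begin{proof}
  The AM--GM inequality gives
  $p_i\ge\norm{a_i}\norm{b_i}/\sqrt{\alpha\beta}$. Hence
  $\norm{X_1}=\norm{X_1}_F\le\sqrt{\alpha\beta}$, and so
  $\norm{Z_1}\le L$. Next,
  $V=\E\,\cD(X_1)^2-\cD(AB^\top)^2\preceq\E\,\cD(X_1)^2$, so
  $\tr V\le2\,\E\norm{X_1}_F^2\le2\alpha\beta\le v\kappa$. Finally,
  $\norm{b_i}^2/p_i\le2\beta$ gives
  \[
    \E X_1X_1^\top=\sum_i\frac{\norm{b_i}^2}{p_i}\,a_ia_i^\top
    \preceq2\beta AA^\top\preceq vI,
  \]
  and exchanging the roles of $A$ and $B$ gives
  $\E X_1^\top X_1\preceq vI$.
\end{proof}

\begin{claim}
  \label{claim:taylor}
  Let $H$ and $Z$ be real symmetric matrices with $\norm{Z}\le L$. For
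  $\theta\ge0$,
  \[
    \tr e^{H+\theta Z}
    \le \tr e^H+\theta\tr(Ze^H)+g(\theta)\tr(Z^2e^H),
    \qquad
    g(\theta):=\frac{e^{L\theta}-L\theta-1}{L^2}.
  \]
\end{claim}
\begin{proof}
  Let $h_k(s):=\tr(Z^ke^{H+sZ})$ for $k=0,1,2$. Fix $s$, and write all
  matrices in an orthonormal eigenbasis $(u_i)$ of $M:=H+sZ$, with
  eigenvalues $(\lambda_i)$. The derivative of $e^M$ in $s$ is
  $\int_0^1e^{\tau M}Ze^{(1-\tau)M}\,d\tau$.%
  \footnote{Integrating the $\tau$-derivative of
  $e^{\tau N}e^{(1-\tau)M}$ gives
  $e^N-e^M=\int_0^1e^{\tau N}(N-M)e^{(1-\tau)M}\,d\tau$. Take
  $N=M+\delta Z$, divide by $\delta$, and let $\delta\to0$.}
  Thus
  \[
    h_k'(s)=\sum_{i,j}w_{ij}\,(Z^k)_{ij}Z_{ij},
    \qquad
    w_{ij}:=\int_0^1e^{\tau\lambda_i+(1-\tau)\lambda_j}\,d\tau
    \le\frac{e^{\lambda_i}+e^{\lambda_j}}2,
  \]
  where the bound on $w_{ij}$ is convexity of the exponential. For
  $k=0$ this says that $h_0'=h_1$. For $k=1,2$, the symmetry in $i,j$
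  and Cauchy--Schwarz give
  \[
    h_k'(s)
    \le\sum_ie^{\lambda_i}\sum_j\bigl|(Z^k)_{ij}Z_{ij}\bigr|
    \le\sum_ie^{\lambda_i}\norm{Z^ku_i}\norm{Zu_i}
    \le L^{k-1}\sum_ie^{\lambda_i}\norm{Zu_i}^2
    =L^{k-1}h_2(s).
  \]
  So $h_0''\le h_2$ and $h_2'\le Lh_2$. It follows that
  $h_0''(s)\le e^{Ls}h_2(0)$ for $s\ge0$. Integrating twice proves the
  claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  For a dilation $H$, define the potential
  \[
    \Phi(H):=\kappa+\tr(e^H-H-I).
  \]
  The matrix $e^H-H-I$ is positive semidefinite. Keeping only the
  contributions of the eigenvalues $\pm\norm{H}$ of $H$, and using
  $\kappa\ge2$, we get $\Phi(H)\ge e^{\norm{H}}$. Also $\tr(VH)=0$,
  since $V$ is block diagonal and the diagonal blocks of $H$ vanish.
  Claim~\ref{claim:moments} therefore gives
  \[
    \tr(Ve^H)=\tr V+\tr\bigl(V(e^H-H-I)\bigr)\le v\,\Phi(H).
  \]
  Fix $\theta>0$. Taking expectations in Claim~\ref{claim:taylor} and
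  using $\E Z_j=0$, we find
  \[
    \E\,\Phi(H+\theta Z_j)
    \le\Phi(H)+g(\theta)\tr(Ve^H)
    \le\bigl(1+vg(\theta)\bigr)\Phi(H).
  \]
  Apply this for $j=1,\dotsc,m$, conditionally on the earlier samples,
  with $H=\theta(Z_1+\dotsb+Z_{j-1})$. Since $\Phi(0)=\kappa$, we obtain
  \[
    \E\,e^{\theta\norm{S}}\le\E\,\Phi(\theta S)\le\kappa\,e^{mvg(\theta)}.
  \]
  By Markov's inequality, $\norm{S}$ exceeds $(t+mvg(\theta))/\theta$
  with probability at most $\kappa e^{-t}$.

  It remains to choose $\theta$. Since $k!\ge2\cdot3^{k-2}$ for
  $k\ge2$, the power series of $g$ shows that
  $g(\theta)\le\theta^2/(2(1-L\theta/3))$ when $\theta<3/L$. Take
  $1/\theta=L/3+q$ with $q:=\sqrt{mv/(2t)}$. Then
  \[
    \frac{t+mvg(\theta)}{\theta}
    \le\frac{Lt}3+tq+\frac{mv}{2q}
    =\frac{Lt}3+\sqrt{2mvt}.
  \]
  Dividing by $m$ gives the threshold in the theorem.
\end{proof}

\end{document}
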